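# A Short Proof of the Guarantees for Kernel Density Estimation under Metric-based Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Density Estimation (KDE) often has to be performed on data that their owners will not reveal to a server. The MLDP-KDE framework of Zhou et al. [2024] does so by combining locality-sensitive hashing with randomized response. Its main guarantee is that, under metric-based local differential privacy (mLDP), a sketch whose dimensions do not depend on the data set answers any given query within a small additive error with high probability. In this paper, we give a short, self-contained proof of this guarantee for the same algorithm, with explicit constants. The proof rests on one collision identity and on the fact that a normalized counter lies between zero and one, and it needs no variance analysis of the sketch. A further step shows that the sketch is accurate under every positive privacy budget once there are enough users, a regime that the original analysis left open.

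## 1 INTRODUCTION

Service providers increasingly need statistics about users who do not trust them with raw records. Local differential privacy (LDP) [Duchi et al., 2013] addresses this by having each user randomize a record before releasing it. Its metric-based relaxation, mLDP [Chatzikokolakis et al., 2013, Alvim et al., 2018], protects nearby inputs more strongly than distant ones.

One such statistic is the kernel density of a data set $\mathcal D\subset\mathbb R^m$ of $n$ points at a query point $\boldsymbol q$,
$$\mathrm{KDE}_{\mathcal D}(\boldsymbol q)=\frac1n\sum_{\boldsymbol x\in\mathcal D}k(\boldsymbol x,\boldsymbol q).$$
Zhou et al. [2024] estimate it with the MLDP-KDE sketch. Each user computes $L$ locality-sensitive hash (LSH) values in $\{1,\dots,R\}$ and perturbs them by generalized randomized response (GRR) with parameter $\gamma$. The server counts the reports. The central result, their Theorem 2, is that
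$$L=O\left(\Big(\frac{e^\gamma+R-1}{e^\gamma-1}\Big)^2\cdot\frac{\log(1/\eta)}{\alpha^2}\right)\tag{1}$$
rows give error at most $\alpha$ with probability at least $1-\eta$. Their Theorem 1 is the accompanying mLDP guarantee, and their Theorem 3 gives parameters for which both hold.

The original proof of Eq. 1 follows a collision probability through hashing, rehashing, and GRR. It then expands the second moment of a counter over all pairs of users and bounds the cross terms by the Cauchy–Schwarz inequality. The resulting data-dependent variance bound is relaxed to a worst-case one. Finally, Chebyshev's inequality is applied within groups of rows, and a Chernoff bound across the groups.

### 1.1 MAIN CONTRIBUTIONS

The second-moment calculation is there to handle the correlation between users who share a hash function. For an additive guarantee, this correlation does not matter. However the reports in a row are correlated, the *fraction* of them that match the query lies in $[0,1]$, and different rows are independent. It therefore suffices to find the mean of this fraction and apply Hoeffding's inequality. Our contributions are the following.

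- We prove Theorems 1–3 of Zhou et al. [2024] from one collision identity and one tail inequality, both proved here. The algorithm is unchanged, and Eq. 1 is obtained for all $n$, $m$, $R\ge2$, and $\gamma>0$. (Section 3 and Appendix B)
- We cover both the median-of-means estimator of their analysis and the plain average used in their experiments. For the latter, Chebyshev's inequality gives a factor $1/\eta$ where we obtain $\log(1/\eta)$. (Theorem 2)
- We remove the need for a large privacy budget when $n$ is large. This extension is not used in the main proof. (Theorem 4)

The simplification lies in the approximation analysis. Our privacy proof condenses the existing one and supplies the derivation of its constant $0.8$, which Zhou et al. state without proof.

### 1.2 RELATED WORK

**Sketches and Random Features for KDE.** MLDP-KDE builds on the RACE sketch of Coleman and Shrivastava [2020], which already contains the rehashing correction and the analysis by variance and median of means. RACE aims at relative error, for which a data-dependent variance bound is useful. Applying Hoeffding's inequality to bounded, unbiased kernel estimates is the classical approach of Rahimi and Recht [2007], who also use randomly shifted grids. We borrow their idea and treat a whole privatized row as one bounded estimate.

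**LSH with Randomized Response.** Aumüller et al. [2020] apply GRR to MinHash values and bound the error of the resulting pairwise similarity estimates. Fernandes et al. [2021] bound the privacy loss by the number of differing hash values and then show that this number concentrates. Both the privacy proof of Zhou et al. and ours follow that plan. The description of GRR as a mixture of the identity and a uniform draw is standard; see, e.g., Balle et al. [2019].

**Differentially Private KDE.** Coleman and Shrivastava [2021] and Wagner et al. [2023] analyze central-model mechanisms by median of means. Wagner [2025] bounds the mean squared error in the shuffled model. Mahabadi et al. [2026] use a Chernoff–Hoeffding argument for Fourier features with central Laplace noise. Separating the approximation error from the privacy noise is customary in this line of work, and we do the same in Theorem 4. These papers concern other mechanisms, and we know of no proof of the MLDP-KDE guarantees besides the original.

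## 2 PRELIMINARIES

This section fixes the notions of accuracy, hashing, and privacy that we use. We write $[R]=\{1,\dots,R\}$ and $d(\boldsymbol x,\boldsymbol x')=\|\boldsymbol x-\boldsymbol x'\|_2$. All explicit bounds hold for every $\alpha,\eta\in(0,1)$. Inside $O(\cdot)$, we take $\eta\le1/2$ as usual.

**Kernel Density Estimation.** The data set and the query are arbitrary but fixed.

**Definition 1** ($(\alpha,\eta)$-Approximation). *A random estimate $\widehat{\mathrm{KDE}}_{\mathcal D}(\boldsymbol q)$ is an $(\alpha,\eta)$-approximation if it differs from $\mathrm{KDE}_{\mathcal D}(\boldsymbol q)$ by more than $\alpha$ with probability at most $\eta$.*

**Locality-Sensitive Hashing Kernel.** For a bandwidth $\omega>0$, the 2-stable scheme [Datar et al., 2004] draws $\boldsymbol a\sim\mathcal N(0,I_m)$ and $b\sim\mathcal U(0,\omega)$ independently and sets $g(\boldsymbol x)=\lfloor(\boldsymbol a\cdot\boldsymbol x+b)/\omega\rfloor$. The $l_2$-LSH kernel is
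$$k(\boldsymbol x,\boldsymbol x')=\Pr[g(\boldsymbol x)=g(\boldsymbol x')].$$
We will not need its closed form.

**Metric-based Local Differential Privacy.** For an integer $R\ge2$ and $\gamma>0$, put
$$\theta=\frac{R-1}{R}\ge\frac12,\qquad \rho=\frac{e^\gamma-1}{e^\gamma+R-1}.$$
On input $v\in[R]$, GRR [Kairouz et al., 2016] *keeps* $v$ with probability $\rho$ and otherwise outputs a fresh uniform element of $[R]$. This agrees with the usual definition, since $v$ is output with probability $e^\gamma/(e^\gamma+R-1)$ and each other symbol with probability $1/(e^\gamma+R-1)$.

**Definition 2** ($(d_\chi,\eta)$-mLDP [Zhou et al., 2024]). *Let $\mathcal M$ be a mechanism that uses public random hash functions. It provides $(d_\chi,\eta)$-mLDP if, for all inputs $\boldsymbol x,\boldsymbol x'$ and every output $\boldsymbol y$,*
$$\Pr[\mathcal M(\boldsymbol x)=\boldsymbol y]\le e^{d_\chi(\boldsymbol x,\boldsymbol x')}\Pr[\mathcal M(\boldsymbol x')=\boldsymbol y]$$
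*holds with probability at least $1-\eta$ over the hash functions. The displayed probabilities are over the user's private coins.*

If the inequality always holds with a constant $\varepsilon$ in place of $d_\chi$, the mechanism provides $\varepsilon$-LDP.

## 3 OUR ANALYSIS

This section recalls the algorithm of Zhou et al. [2024] and states its guarantees.

### 3.1 THE MLDP-KDE FRAMEWORK

**Sketch Construction.** For each row $i\in[L]$, the server draws an LSH function $g_i$ and a rehashing function $\sigma_i:\mathbb Z\to[R]$ with $\Pr[\sigma_i(u)=\sigma_i(v)]=1/R$ for $u\ne v$. It publishes $h_i=\sigma_i\circ g_i$. A user holding $\boldsymbol x$ applies GRR to each $h_i(\boldsymbol x)$ and reports the results $\widehat h_1(\boldsymbol x),\dots,\widehat h_L(\boldsymbol x)$. This is the LSH+GRR mechanism. As in the original analysis, all the $g_i$, all the $\sigma_i$, and the coins of all GRR calls are mutually independent. The counter $\mathcal S_{\mathcal D}[i,j]$ stores the number of users who report $j$ in row $i$.

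**KDE Query Processing.** Given $\boldsymbol q$, the server computes
$$F_i=\frac{\mathcal S_{\mathcal D}[i,h_i(\boldsymbol q)]}{n},\qquad Z_i=\frac{F_i-1/R}{\theta\rho}.\tag{2}$$
Here $Z_i$ is exactly $\widehat{\mathcal S}_{\mathcal D}[i,h_i(\boldsymbol q)]/n$ in Algorithm 2 of Zhou et al. For a divisor $L'$ of $L$, the server splits the rows into $L'$ groups of equal size and averages the $Z_i$ in each group. It returns the median of these averages as $\widehat{\mathrm{KDE}}_{\mathcal D}(\boldsymbol q)$. The choice $L'=1$ gives the plain average.

### 3.2 THEORETICAL ANALYSIS

We treat privacy, approximation, and complexity in turn. Complete proofs are in Appendix B. Both guarantees start from the same observation: a report matches the query for certain if the LSH values agree and GRR keeps its input, and otherwise it matches with probability $1/R$.

**Lemma 1.** *For all points $\boldsymbol x,\boldsymbol q$ and each row $i$,*
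$$\Pr[\widehat h_i(\boldsymbol x)=h_i(\boldsymbol q)]=\frac1R+\theta\rho\,k(\boldsymbol x,\boldsymbol q).$$
*For the unperturbed value $h_i(\boldsymbol x)$, the same formula holds with $\rho=1$.*

**Privacy Analysis.** Only the rows in which two inputs hash differently can help to distinguish them, and Lemma 1 tells us how frequent such rows are.

**Theorem 1.** *For every $c\ge\sqrt{2/\pi}$, and hence for every $c\ge0.8$, the LSH+GRR mechanism provides $(d_\chi,\eta)$-mLDP with*
$$d_\chi(\boldsymbol x,\boldsymbol x')=\frac{\gamma cL(R-1)}{\omega R}\,d(\boldsymbol x,\boldsymbol x')+\gamma\sqrt{\frac{L\ln(1/\eta)}2}.$$
*It also provides $\gamma L$-LDP.*

Given a privacy budget $\varepsilon$ and a radius $r$, MLDP-KDE accordingly sets
$$\gamma=\varepsilon\Big/\left(\frac{0.8\,\theta rL}{\omega}+\sqrt{\frac{L\ln(1/\eta)}2}\right),\tag{3}$$
so that, with $c=0.8$, we have $d_\chi(\boldsymbol x,\boldsymbol x')\le\varepsilon$ whenever $d(\boldsymbol x,\boldsymbol x')\le r$.

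**Approximation Analysis.** By Lemma 1, each $Z_i$ is unbiased. Since $F_i\in[0,1]$, each $Z_i$ also lies in a fixed interval of length $1/(\theta\rho)$. These two facts give the main theorem. Write
$$\Lambda=L'+\ln(4/\eta).$$

**Theorem 2.** *Each $Z_i$ has mean $\mathrm{KDE}_{\mathcal D}(\boldsymbol q)$, and*
$$\Pr\Big[\big|\widehat{\mathrm{KDE}}_{\mathcal D}(\boldsymbol q)-\mathrm{KDE}_{\mathcal D}(\boldsymbol q)\big|>\alpha\Big]\le2^{L'+1}\exp(-L\theta^2\rho^2\alpha^2).\tag{4}$$
*In particular, the output is an $(\alpha,\eta)$-approximation whenever*
$$L\ge4\Big(\frac{e^\gamma+R-1}{e^\gamma-1}\Big)^2\frac{\Lambda}{\alpha^2}.$$

This is Eq. 1 for every $L'=O(\log(1/\eta))$, including $L'=1$ and the median-of-means choice $L'=\Theta(\log(1/\eta))$. Combining it with Eq. 3 gives privacy and accuracy together.

**Theorem 3.** *Let $L\ge16\Lambda/\alpha^2$ and let $\gamma$ be given by Eq. 3. If $\varepsilon\ge(1+r/\omega)L\ln(R+1)$, then the output is an $(\alpha,\eta)$-approximation.*

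Treating $R$ and $r/\omega$ as constants, as Zhou et al. do, we may thus take both $L$ and $\varepsilon$ to be $O(\log(1/\eta)/\alpha^2)$. This is their Theorem 3.

They leave accuracy under smaller budgets to future work. However, once the hash functions are fixed, the reports of different users are independent. A second use of Hoeffding's inequality therefore lets a large $n$ replace a large $\varepsilon$.

**Theorem 4.** *Let $L\ge16\Lambda/\alpha^2$ and let $\varepsilon>0$ be arbitrary. Choose $\gamma$ either by Eq. 3 or as $\varepsilon/L$; the latter choice provides $\varepsilon$-LDP. The output is an $(\alpha,\eta)$-approximation whenever*
$$n\ge\Big(1+\frac{(1+r/\omega)RL}{\varepsilon}\Big)^2.$$

For constant $R$ and $r/\omega$, the number of users required is $O\big(1+\log^2(1/\eta)/(\alpha^4\varepsilon^2)\big)$.

**Complexity Analysis.** The sketch has $LR$ counters. With rehashing charged at unit cost, as in the original paper, a report or a query takes $O(mL)$ time. None of the lower bounds on $L$ above involves $n$.

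## 4 CONCLUSION

We have derived the privacy and approximation theorems of MLDP-KDE from one collision identity and Hoeffding's inequality. The same two tools show that the sketch is accurate under any positive privacy budget if the data set is large enough.

One limitation is that our argument, like the theorem it proves, concerns worst-case additive error. It gains nothing at queries of low density, where a variance bound can still be useful. We also do not claim that the number of users in Theorem 4 is optimal.

## References

Mário S. Alvim, Konstantinos Chatzikokolakis, Catuscia Palamidessi, and Anna Pazii. Local differential privacy on metric spaces: Optimizing the trade-off with utility. In *CSF*, pages 262–267, 2018.

Martin Aumüller, Anders Bourgeat, and Jana Schmurr. Differentially private sketches for Jaccard similarity estimation. In *SISAP*, pages 18–32, 2020.

Borja Balle, James Bell, Adrià Gascón, and Kobbi Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

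Konstantinos Chatzikokolakis, Miguel E. Andrés, Nicolás Emilio Bordenabe, and Catuscia Palamidessi. Broadening the scope of differential privacy using metrics. In *PETS*, pages 82–102, 2013.

Benjamin Coleman and Anshumali Shrivastava. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. In *WWW*, pages 1739–1749, 2020.

Benjamin Coleman and Anshumali Shrivastava. A one-pass distributed and private sketch for kernel sums with applications to machine learning at scale. In *CCS*, pages 3252–3265, 2021.

Mayur Datar, Nicole Immorlica, Piotr Indyk, and Vahab S. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SCG*, pages 253–262, 2004.

John C. Duchi, Michael I. Jordan, and Martin J. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, pages 429–438, 2013.

Natasha Fernandes, Yusuke Kawamoto, and Takao Murakami. Locality sensitive hashing with extended differential privacy. In *ESORICS*, pages 563–583, 2021.

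Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Peter Kairouz, Kallista A. Bonawitz, and Daniel Ramage. Discrete distribution estimation under local privacy. In *ICML*, pages 2436–2444, 2016.

Sepideh Mahabadi, Sandeep Silwal, and Tal Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

Ali Rahimi and Benjamin Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, pages 1177–1184, 2007.

Tal Wagner. Learning from end user data with shuffled differential privacy over kernel densities. In *ICLR*, 2025.

Tal Wagner, Yonatan Naamad, and Nina Mishra. Fast private kernel density estimation via locality sensitive quantization. In *ICML*, pages 35339–35367, 2023.

Yi Zhou, Yanhao Wang, Long Teng, Qiang Huang, and Cen Chen. Approximate kernel density estimation under metric-based local differential privacy. In *UAI*, PMLR 244, pages 4250–4270, 2024.

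## A NOTATION TABLE

Table 1: Symbols used in the proofs.

| Symbol | Description |
|---|---|
| $L,\ R,\ L'$ | Numbers of rows, columns, and groups |
| $g_i,\ h_i,\ \widehat h_i$ | LSH value, rehashed value, and report in row $i$ |
| $\theta$ | $(R-1)/R$ |
| $\rho$ | $(e^\gamma-1)/(e^\gamma+R-1)$, the probability that GRR keeps its input |
| $F_i$ | Fraction of the reports in row $i$ that equal $h_i(\boldsymbol q)$ |
| $Z_i$ | Row estimate $(F_i-1/R)/(\theta\rho)$ |
| $K$ | Shorthand for $\mathrm{KDE}_{\mathcal D}(\boldsymbol q)$ |
| $\Lambda$ | $L'+\ln(4/\eta)$ |

## B DEFERRED PROOFS

We use one tail inequality, whose textbook proof we include for completeness.

> **Proposition 1** ([Hoeffding, 1963]). *Let $\bar Y$ be the average of $N$ independent random variables, each confined to an interval of length $w$. For $t>0$, each of the events $\bar Y-\mathbb E\bar Y\ge t$ and $\bar Y-\mathbb E\bar Y\le-t$ has probability at most $\exp(-2Nt^2/w^2)$.*

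*Proof.* For one of the variables $Y$, let $\varphi(\lambda)=\ln\mathbb E e^{\lambda(Y-\mathbb EY)}$, so that $\varphi(0)=\varphi'(0)=0$. The second derivative $\varphi''(\lambda)$ is the variance of $Y$ after its law is reweighted in proportion to $e^{\lambda Y}$. This is at most $w^2/4$, since $Y$ stays within $w/2$ of the midpoint of its interval. Hence $\varphi(\lambda)\le\lambda^2w^2/8$. By independence and Markov's inequality, the first event has probability at most $\exp(N\lambda^2w^2/8-N\lambda t)$ for every $\lambda>0$. Take $\lambda=4t/w^2$. For the second event, negate the variables. $\square$

### B.1 PROOF OF LEMMA 1

*Proof.* Write $k=k(\boldsymbol x,\boldsymbol q)$. With probability $\rho k$, GRR keeps its input and $g_i(\boldsymbol x)=g_i(\boldsymbol q)$, so the report equals $h_i(\boldsymbol q)$. Otherwise, either GRR draws a uniform symbol, or it keeps $\sigma_i(g_i(\boldsymbol x))$ while $g_i(\boldsymbol x)\ne g_i(\boldsymbol q)$. In both cases, the report equals $h_i(\boldsymbol q)$ with conditional probability $1/R$. The total is
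$$\rho k+\frac{1-\rho k}{R}=\frac1R+\theta\rho k.$$
Always keeping the input corresponds to $\rho=1$. $\square$

### B.2 PROOF OF THEOREM 1

*Proof.* Let $X$ be the number of rows with $h_i(\boldsymbol x)\ne h_i(\boldsymbol x')$. For fixed hash functions, the likelihood ratio of any output is a product over the rows. A factor is at most $e^\gamma$ in these $X$ rows and equals $1$ in the others. So the ratio is at most $e^{\gamma X}$ for all outputs simultaneously. As $X\le L$, this proves $\gamma L$-LDP.

A uniformly shifted grid of spacing $\omega$ separates two reals at distance $s$ with probability $\min\{1,s/\omega\}$. Moreover, $\boldsymbol a\cdot(\boldsymbol x-\boldsymbol x')$ is a centered Gaussian with standard deviation $d(\boldsymbol x,\boldsymbol x')$. Lemma 1 with $\rho=1$ thus gives
$$\frac{\mathbb EX}{L}=\theta\big(1-k(\boldsymbol x,\boldsymbol x')\big)\le\theta\,\frac{\mathbb E|\boldsymbol a\cdot(\boldsymbol x-\boldsymbol x')|}{\omega}=\theta\sqrt{\frac2\pi}\,\frac{d(\boldsymbol x,\boldsymbol x')}{\omega}.$$
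Since $X$ is a sum of $L$ independent indicators, Proposition 1 shows that $X\le\mathbb EX+\sqrt{L\ln(1/\eta)/2}$ with probability at least $1-\eta$. On this event, $\gamma X\le d_\chi(\boldsymbol x,\boldsymbol x')$. $\square$

### B.3 PROOF OF THEOREM 2

*Proof.* Averaging Lemma 1 over $\boldsymbol x\in\mathcal D$ gives $\mathbb EF_i=1/R+\theta\rho K$, so $\mathbb EZ_i=K$. The $Z_i$ are independent, and each lies in an interval of length $1/(\theta\rho)$ because $F_i\in[0,1]$. By Proposition 1, their average over any fixed set of at least $L/2$ rows misses $K$ by more than $\alpha$ with probability at most $2\exp(-L\theta^2\rho^2\alpha^2)$.

Suppose that the median misses $K$ by more than $\alpha$. Then at least half of the group averages do so on the same side, and hence so does the average over all rows in those groups. There are at most $2^{L'}$ sets of groups, so a union bound gives Eq. 4.

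Finally, if $L\ge4\Lambda/(\rho\alpha)^2$, then $\theta\ge1/2$ bounds the right-hand side of Eq. 4 by $2^{L'+1}e^{-\Lambda}\le\eta$. $\square$

### B.4 PROOF OF THEOREM 3

*Proof.* Since $\ln(1/\eta)\le L$, the denominator in Eq. 3 is at most $(1+r/\omega)L$. Hence
$$\gamma\ge\frac{\varepsilon}{(1+r/\omega)L}.\tag{5}$$
The assumption on $\varepsilon$ now gives $e^\gamma\ge R+1$, that is, $\rho\ge1/2$. Thus $L\ge4\Lambda/(\rho\alpha)^2$, and Theorem 2 applies. $\square$

### B.5 PROOF OF THEOREM 4

*Proof.* Both choices of $\gamma$ satisfy Eq. 5, and the second provides $\varepsilon$-LDP by Theorem 1. Since $1/\rho=1+R/(e^\gamma-1)\le1+R/\gamma$, the assumption on $n$ gives $n\rho^2\ge1$.

Let $G_i\in[0,1]$ be the fraction of users with $h_i(\boldsymbol x)=h_i(\boldsymbol q)$. Given the hash functions, $F_i$ has mean $\rho G_i+(1-\rho)/R$, so $Z_i$ has conditional mean $W_i=(G_i-1/R)/\theta$. Fix a set $I$ of at least $L/2$ rows, and write $Z_I$ and $W_I$ for the averages over $I$.

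The $W_i$ are independent, have mean $K$, and lie in an interval of length $1/\theta\le2$. Given the hash functions, $Z_I$ has mean $W_I$ and is an average of $n|I|$ independent variables, one per user and row. Each of these lies in an interval of length $1/(\theta\rho)\le2/\rho$. Two applications of Proposition 1, the second conditional on the hash functions, give
$$\Pr\big[|W_I-K|>\tfrac\alpha2\big]\le2e^{-L\alpha^2/16},\qquad \Pr\big[|Z_I-W_I|>\tfrac\alpha2\big]\le2e^{-n\rho^2L\alpha^2/16}.$$
Therefore $\Pr[|Z_I-K|>\alpha]\le4e^{-\Lambda}$. The union bound over sets of groups from Appendix B.3 bounds the failure probability by $2^{L'}\cdot4e^{-\Lambda}\le\eta$. $\square$

## C A NOTE ON THE ORIGINAL VARIANCE BOUND

The variance estimate that our proof avoids needs a small correction. In our notation, Lemma 3 of Zhou et al. [2024] asserts that
$$\mathrm{Var}[nF_i]\le\Big(\sqrt{\theta\rho}\sum_{\boldsymbol x\in\mathcal D}\sqrt{k(\boldsymbol x,\boldsymbol q)}+\frac1{\sqrt R}\Big)^2.$$
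Take $R=2$ and $e^\gamma=3$. Given $h_i$, the counter $nF_i$ is a sum of $n$ independent indicators with means $1/4$ or $3/4$, so the left-hand side is at least $3n/16$. The right-hand side tends to $1/2$ as $\boldsymbol q$ moves away from the data. The inequality thus fails for $n\ge3$ and distant queries. Replacing $1/\sqrt R$ by $n/\sqrt R$ in their Eqs. 5 and 20 repairs it and leaves the statement of their Theorem 2 intact.

## D GENERALIZATIONS TO OTHER LSH KERNELS

Lemma 1 and Theorem 2 use only the fact that $k$ is the collision probability of $g_i$. They therefore hold without change for every LSH kernel, including the $l_1$-LSH and angular kernels. The 2-stable scheme enters only through the bound on $1-k$ in Appendix B.2. Omitting that step proves Theorem 1 for any LSH kernel with
$$d_\chi(\boldsymbol x,\boldsymbol x')=\gamma L\theta\big(1-k(\boldsymbol x,\boldsymbol x')\big)+\gamma\sqrt{\frac{L\ln(1/\eta)}2}.$$
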